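# How Dual Constraints Change the Complexity of Generalized Smooth Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized smoothness lets the curvature of a function grow with its gradient. For nonconvex minimization, and for the minimax problems analyzed so far, this relaxation preserves the $\epsilon^{-2}$ gradient complexity. The minimax results, however, assume that the maximization is unconstrained or that the curvature at the maximizer is uniformly bounded. We determine the complexity without this assumption and find that it depends on the geometry of the dual domain. For $(L_0,L_1)$-smooth nonconvex strongly-concave problems with condition number $\kappa$, it is $\tilde\Theta(\sqrt\kappa\,\epsilon^{-2})$ on Euclidean balls, $\tilde\Theta(\sqrt\kappa\,\epsilon^{-5/2})$ over bounded convex domains, and $\tilde\Theta(\sqrt\kappa\,\epsilon^{-3})$ over all convex domains. For nonconvex concave problems on bounded domains it is $\tilde\Theta(\epsilon^{-7/2})$, compared with $\epsilon^{-3}$ under Lipschitz smoothness. We also find the exact exponents for every sublinear power growth of the dual curvature. The lower bounds hold for randomized first-order algorithms, and one deterministic method attains all of them.

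## 1. Introduction

Adversarial training, robust learning and Lagrangian methods lead to the problem

$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathcal Y} f(x,y),\tag{1}$$

where $\mathcal Y\subseteq\mathbb R^{d_2}$ is closed and convex. We mainly consider functions that are nonconvex in $x$ and strongly concave in $y$. Let $y^*(x)$ be the inner maximizer and $\Phi(x)=f(x,y^*(x))$. The goal is a point with $\|\nabla\Phi(x)\|\le\epsilon$.

Under Lipschitz smoothness this takes $\tilde\Theta(\sqrt\kappa\,\epsilon^{-2})$ gradient evaluations, and constraints on $y$ do not make it harder. Xian et al. (2024) asked whether guarantees of this kind survive when each partial gradient controls its own rate of change, a condition they call $l_x$-$l_y$-smoothness. They proved an $O(\kappa^2\epsilon^{-2})$ bound in two cases: $\mathcal Y=\mathbb R^{d_2}$, and bounded $\mathcal Y$ with constant $l_y$.

They also identified the obstacle to going further. At a constrained maximizer, the dual gradient $\nabla_yf(x,y^*(x))$ need not vanish, and nothing obvious controls the curvature there. Gao & Liu (2026) avoid this obstacle by assuming that this gradient is uniformly bounded.

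We show that no algorithm can overcome the obstacle, and we compute its cost. Our contributions are as follows.

- We prove that generalized smooth minimax optimization is polynomially harder than Lipschitz smooth minimax optimization. This happens on bounded domains, and for any power growth $l_y(u)\asymp u^\rho$ with $\rho>0$.
- We give a normalized proximal method that works on every closed convex dual domain, with no bound on the dual gradient. It matches our lower bounds up to logarithms for all $\rho\in(0,1]$.
- We determine the corresponding complexity for nonconvex concave problems, where a bounded dual domain is the standard setting.

| Smoothness | Dual domains | Strongly concave | Concave |
|---|---|---|---|
| Lipschitz (known) | bounded | $\sqrt\kappa\,\epsilon^{-2}$ | $\epsilon^{-3}$ |
| Generalized | balls | $\sqrt\kappa\,\epsilon^{-2}$ | $\epsilon^{-3}$ |
| Generalized | bounded | $\sqrt\kappa\,\epsilon^{-2-\rho/2}$ | $\epsilon^{-3-\rho/2}$ |
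| Generalized | all | $\sqrt\kappa\,\epsilon^{-2-\rho/(2-\rho)}$ | not considered |

*Table 1. Dimension-free worst-case gradient complexity, up to logarithms. The last three rows are proved here. The case $\rho=1$ is $(L_0,L_1)$-smoothness.*

## 2. Preliminary

### 2.1. Minimax Optimization Algorithms and Lower Bounds

For Lipschitz smooth nonconvex strongly-concave problems, gradient descent ascent needs $O(\kappa^2\epsilon^{-2})$ gradients (Lin et al., 2020a). Proximal methods improve this to $\tilde O(\sqrt\kappa\,\epsilon^{-2})$ (Lin et al., 2020b). Matching lower bounds are due to Zhang et al. (2021) and Li et al. (2021), and to W. Wu et al. (2026) for randomized algorithms.

For nonconvex concave problems, the upper bound is $\tilde O(\epsilon^{-3})$ (Thekumparampil et al., 2019; Lin et al., 2020b). Q. Wu et al. (2026) proved a matching lower bound for zero-respecting algorithms; see also Pan et al. (2026).

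### 2.2. Counterexamples in Constrained Minimax Problems

The following examples show how curvature can build up at a constrained maximizer while $\Phi$ stays flat.

**Example 1.** On $\mathbb R\times[0,1]$, let
$$f(x,y)=-\sqrt{1+x^2}\,(e^y-1).$$
This function is 1-strongly concave in $y$, with $y^*(x)=0$ and $\Phi\equiv0$. The derivatives $f_{xx}$ and $f_{xy}$ are bounded, and $f_{yy}=f_y$. The curvature at the maximizer is $\sqrt{1+x^2}$. Thus a bounded domain does not imply Lipschitz smoothness in $y$, and the constancy of $l_y$ in the bounded case of Xian et al. (2024) is a separate hypothesis.

**Example 2.** For $y=(t,w)\in\mathbb R\times[0,\frac12]$, let
$$f(x,y)=2xt-x^2-\frac{t^2}{2}\Big(1+\frac1{1-w}\Big)-\frac{w^2}2.$$
Again $f$ is 1-strongly concave in $y$ and $\Phi\equiv0$, now with $y^*(x)=(x,0)$. The gradient $\nabla_xf$ is Lipschitz, and all second derivatives are $O(1+|\partial_wf|)$. As the maximizer slides along a flat face of $\mathcal Y$, the curvature in $w$ grows as $1+x^2$.

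We will show that these two growth rates are the worst possible along the trajectory of a suitable algorithm.

### 2.3. Generalized Smoothness

Zhang et al. (2020) introduced the condition $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$, and Li et al. (2023) replaced its right side by a general function of $\|\nabla f\|$. For subquadratic growth, nonconvex minimization keeps its $\epsilon^{-2}$ complexity (Chen et al., 2023; Li et al., 2023; Tyurin, 2025). Hao et al. (2024) treat bilevel problems with a generalized smooth upper level and a Lipschitz smooth lower level.

We use the pointwise form of the definition of Xian et al. (2024). Write $z=(x,y)$, let $J$ denote the Jacobian with respect to $z$, and let $\mathcal B(z,r)$ be a closed ball. We assume that $\mathcal Y$ has nonempty interior; otherwise one works in its affine hull.

**Definition 2.1.** Let $f:\mathbb R^{d_1}\times\mathcal Y\to\mathbb R$ have a locally Lipschitz gradient. It is *$l_x$-$l_y$-smooth* if, almost everywhere,
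$$\|J\nabla_xf\|\le l_x(\|\nabla_xf\|),\qquad \|J\nabla_yf\|\le l_y(\|\nabla_yf\|).$$

Definition 2.5 of Xian et al. (2024) is phrased on balls. For all $z$ and $G_1,G_2>0$, put $\alpha_x=l_x(\|\nabla_xf(z)\|+G_1)$ and $\alpha_y=l_y(\|\nabla_yf(z)\|+G_2)$. It requires the two partial gradients to be $\alpha_x$- and $\alpha_y$-Lipschitz on $\mathcal B(z,G_1/\alpha_x+G_2/\alpha_y)$. This implies Definition 2.1, and our hard instances satisfy it too (Appendix B.4). All our results therefore hold under either definition.

**Definition 2.2.** For $B>0$, the set $\mathcal Y$ is *$B$-curved* if
$$\langle \xi,y-y'\rangle\ge\frac{\|\xi\|}{2B}\|y-y'\|^2$$
for all $y,y'\in\mathcal Y$ and every $\xi$ in the normal cone of $\mathcal Y$ at $y$.

Balls of radius at most $B$ are $B$-curved, and so is $\mathbb R^{d_2}$.

A *first-order algorithm* knows $\mathcal Y$ and the problem constants. It adaptively queries points of $\mathbb R^{d_1}\times\mathcal Y$, receives $f$ and $\nabla f$, and outputs any point of $\mathbb R^{d_1}$. It may be randomized. Only queries are counted.

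## 3. Algorithms

We consider the growth functions
$$l_x(u)=L_0+L_1u,\qquad l_y(u)=L_0(1+L_1u/L_0)^\rho,\qquad 0<\rho\le1,\tag{2}$$
with $L_0,L_1>0$. Let $\mu$ be the strong concavity constant and $\Delta$ a bound on the initial primal gap. Define
$$\kappa=\frac{L_0}{\mu},\qquad T=\frac{L_0\Delta}{\epsilon^2},\qquad R=\frac{L_1\Delta}{\epsilon}.$$
Replacing $f(z)$ by $(L_1^2/L_0)f(z/L_1)$ and $\epsilon$ by $L_1\epsilon/L_0$ makes $L_0=L_1=1$ and preserves $\kappa,T,R$. The algorithms and proofs use these units.

Algorithm 1 is a proximal point method whose weight is proportional to the squared primal gradient. This choice gives every step an energy of at most $O(\epsilon^2)$, however large the gradient is. Algorithm 2 solves each subproblem by accelerated ascent on its dual function. The general proximal architecture follows Thekumparampil et al. (2019) and Lin et al. (2020b).

> **Algorithm 1: Normalized Proximal Method**
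>
> **Input:** $x_0,\tilde y_0$. **Parameter:** $\zeta=10^{-9}\epsilon^3/T^2$.
>
> Compute $y_0\in\mathcal Y$ with $\|y_0-y^*(x_0)\|\le\zeta$ (Lemma A.3).
>
> **For** $k=0,1,\dots$, with $z_k=(x_k,y_k)$:
> 1. Let $g_k=\|\nabla_xf(z_k)\|$. If $g_k\le\epsilon/2$, return $x_k$.
> 2. Let $P_k=100g_k^2/\epsilon^2$ and $h_k(x,y)=f(x,y)+\frac{P_k}2\|x-x_k\|^2$.
> 3. Let $X_k=\mathcal B(x_k,\frac12)$ and $Y_k=\mathcal Y\cap\mathcal B(y_k,\frac12)$.
> 4. Let $M_k=3(1+\|\nabla_yf(z_k)\|)^\rho$. Let $Q_k=\kappa M_k$, or $Q_k=9(\kappa+B)$ when using that $\mathcal Y$ is $B$-curved.
> 5. Compute $z_{k+1}$ by Algorithm 2.

> **Algorithm 2: Restarted Dual Acceleration**
>
> For $y\in Y_k$, let $\tilde x(y)$ be the result of $\lceil C_2\log(Q_k/\zeta)\rceil$ projected gradient steps on $h_k(\cdot,y)$ over $X_k$, from $x_k$ with stepsize $1/(2P_k)$.
>
> Start from $y=y_k$ and **repeat** $\lceil2\log_2(8/\zeta)\rceil$ times:
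> - Update $y$ by $\lceil C_1\sqrt{Q_k}\rceil$ steps of the fast gradient method for maximization over $Y_k$. Use smoothness $2M_k$ and the gradient estimate $y'\mapsto\nabla_yf(\tilde x(y'),y')$.
>
> **Return** $(\tilde x(y),y)$.

Here $C_1,C_2$ are sufficiently large universal constants.

## 4. Convergence Analysis

### 4.1. Main Theorems

**Assumption 4.1.** $\Phi(x_0)-\inf\Phi\le\Delta$.

**Assumption 4.2.** Every $f(x,\cdot)$ is $\mu$-strongly concave on $\mathcal Y$, with $0<\mu\le L_0$.

**Assumption 4.3.** $f$ is $l_x$-$l_y$-smooth for the functions in (2).

**Assumption 4.4.** $\big(1+\frac{L_1}{L_0}\|\nabla f(x_0,\tilde y_0)\|\big)\exp\big(L_1\|\tilde y_0-y^*(x_0)\|\big)\le\Gamma$.

The last assumption only names a constant attached to the starting point. The notation $\tilde O(N)$ means $O(N\log^2(2+N))$ with a universal constant.

#### 4.1.1. Upper Bounds

**Theorem 4.5.** *Let Assumptions 4.1–4.4 hold, and let $\epsilon\le\min\{\sqrt{L_0\mu}/L_1,\ L_1\Delta/\Gamma\}$. Algorithm 1 returns $x$ with $\|\nabla\Phi(x)\|\le\epsilon$. Its number of queries is*

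*(a) $\tilde O(\sqrt{\kappa+L_1B}\;T)$ if $\mathcal Y$ is $B$-curved;*

*(b) $\tilde O(e^{L_1D}\sqrt\kappa\,TR^{\rho/2})$ if $\mathcal Y$ has diameter at most $D$;*

*(c) $\tilde O(\sqrt\kappa\,TR^{\rho/(2-\rho)})$ for every $\mathcal Y$.*

#### 4.1.2. Lower Bounds

Call $x$ *$\epsilon$-nearly stationary* if some $x'$ satisfies $\|x'-x\|\le\epsilon/L_0$ and $\operatorname{dist}(0,\partial\Phi(x'))\le\epsilon$, where $\partial$ is the Fréchet subdifferential. This is weaker than $\|\nabla\Phi(x)\|\le\epsilon$. Write $\mathcal B_r=\mathcal B(0,r)\subset\mathbb R^d$.

**Theorem 4.6.** *There is a universal $c>0$ with the following property. Let $0<r\le1/(4L_1)$, $\kappa\ge1/c$, $R\ge1/c$ and $\epsilon\le cr\sqrt{L_0\mu}$. Let $d$ be sufficiently large, and consider one of the cases*

*(a) $\mathcal Y=\mathcal B_r$ and $N_*=c\sqrt\kappa\,T$;*

*(b) $\mathcal Y=[0,r]\times\mathcal B_r$ and $N_*=c\sqrt\kappa\,TR^{\rho/2}$;*

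*(c) $\mathcal Y=\mathbb R\times[0,r]\times\mathcal B_r$ and $N_*=c\sqrt\kappa\,TR^{\rho/(2-\rho)}$.*

*For every randomized first-order algorithm making at most $N_*$ queries, there is an $f$ satisfying Assumptions 4.1–4.4, with $(x_0,\tilde y_0)=0$ and $\Gamma=3$, on which its output is $\epsilon$-nearly stationary with probability at most $1/10$. Moreover, $\nabla_xf$ is globally $L_0$-Lipschitz.*

**Corollary 4.7.** *Let $\rho=1$, $\kappa\ge1/c$, $\Gamma\ge3$, and let $\epsilon$ be sufficiently small. The complexity of (1) is*
$$\tilde\Theta\Big(\sqrt\kappa\,\frac{L_0L_1\Delta^2}{\epsilon^3}\Big)\ \text{ over all domains},\qquad \tilde\Theta\Big(\sqrt\kappa\,\frac{L_0L_1^{1/2}\Delta^{3/2}}{\epsilon^{5/2}}\Big)\ \text{ over domains of diameter at most }D.$$
*The constant in the second upper bound depends on $L_1D$.*

#### 4.1.3. Nonconvex Concave Problems

Without strong concavity, $\Phi=\max_{y\in\mathcal Y}f(\cdot,y)$ may be nonsmooth, so we use near stationarity. For Lipschitz smooth problems it is equivalent, up to constants, to the usual Moreau envelope criterion.

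**Theorem 4.8.** *Consider problems satisfying Assumptions 4.1 and 4.3 in which $f(x,\cdot)$ is concave, $\operatorname{diam}\mathcal Y\le D$, and $1+L_1\|\nabla f(x_0,\tilde y_0)\|/L_0\le\Gamma$ for some $\Gamma\ge3$. For all sufficiently small $\epsilon$, the complexity of finding an $\epsilon$-nearly stationary point lies between*
$$\Omega\Big(\frac{L_0\min\{D,1/L_1\}}{\epsilon}\,TR^{\rho/2}\Big)\quad\text{and}\quad\tilde O\Big(e^{O(L_1D)}\,\frac{L_0D}{\epsilon}\,TR^{\rho/2}\Big).$$
*The lower bound holds for randomized algorithms and the upper bound is deterministic. If $\mathcal Y$ is restricted to be a ball, both bounds hold with the factor $R^{\rho/2}$ removed.*

### 4.2. Sketch of Proof

For the upper bounds, the main task is to control $\lambda=\|\nabla_yf(x,y^*(x))\|$ along the trajectory. Applying smoothness directly changes $\lambda$ by $l_y(\lambda)$ times the step length. For $\rho=1$ this gives a bound exponential in $1/\epsilon$.

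We use the energy of the dual step instead. Let $v$ be that step and $-S$ the averaged dual Hessian along it. The optimality conditions of two consecutive subproblems give $v^\top Sv=O(\epsilon^2)$. Since $\|Sv\|^2\le\|S\|\,v^\top Sv$, each step changes $\lambda$ by only $O(\epsilon\sqrt{l_y(\lambda)})$. Over $O(T)$ steps, this gives $\lambda=O(R^{2/(2-\rho)})$.

On a bounded domain, comparison with one fixed dual point improves this to $\lambda=O(R)$. On a curved domain, a large $\lambda$ adds $\lambda/B$ to the effective strong concavity, which cancels the growth of $l_y$. This last effect is classical in constrained minimization (Levitin & Polyak, 1966).

For the lower bounds, we build a chain of about $T$ primal coordinates joined by dual paths of length $n$. Its dual curvature is $O(\mu n^2)$, while its primal and mixed curvatures stay bounded. We add one primal coordinate along which $\Phi$ has slope at most $-2\epsilon$ for a distance $R$. Travelling this distance costs only $O(\Delta)$, and it builds up a large dual gradient as in Examples 1 and 2. The dual paths are switched on only where this gradient permits their curvature. We can then take $n\asymp\sqrt{l_y(\lambda)/\mu}$.

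### 4.3. Discussion

In our hard instances $\nabla_xf$ is globally Lipschitz, so $\Phi$ is $O(\kappa L_0)$-smooth. Gradient descent with an exact maximization oracle would need only $O(\kappa T)$ iterations. The slowdown comes entirely from the inner problem and cannot be detected from the smoothness of $\Phi$.

Three questions remain open. We do not determine the optimal dependence on $L_1D$ when it is large. For $\rho>1$, the lower bounds for $\rho=1$ apply by inclusion, but we prove no matching upper bound. Finally, as in the smoothness definition of Xian et al. (2024), $f$ is defined on $\mathbb R^{d_1}\times\mathcal Y$. We do not study the smaller class in which the assumptions hold, and queries are allowed, outside $\mathcal Y$.

## 5. Conclusion

Generalized smoothness preserves the classical minimax rates on curved dual domains, but not on domains with flat faces. Under $(L_0,L_1)$-smoothness, it costs an extra factor $\epsilon^{-1/2}$ on bounded domains and $\epsilon^{-1}$ on general ones. A normalized proximal method attains these rates up to logarithms.

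## A. Convergence Analysis of the Normalized Proximal Method

Throughout the appendices, $L_0=L_1=1$, and $C$ denotes universal constants. The hypotheses of Theorem 4.5 give
$$\epsilon^2\le\mu\le1,\qquad 1\le\Gamma\le R=\epsilon T\le T.$$
By Danskin's theorem, $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$.

**Lemma A.1.** *The functions $\log(1+\|\nabla_xf\|)$ and $\log(1+\|\nabla_yf\|)$ are 1-Lipschitz. If $l_x(\|\nabla_xf\|)\le\ell$ and $l_y(\|\nabla_yf\|)\le M$ on a segment $[z,z']$, then*
$$\nabla f(z')-\nabla f(z)=\begin{pmatrix}H&E\\E^\top&-S\end{pmatrix}(z'-z)$$
*for a symmetric matrix with $S\succeq\mu I$ whose two block rows have norms at most $\ell$ and $M$. In particular, $\|E\|\le\min\{\ell,M\}$.*

*Proof.* By the theorems of Rademacher and Fubini, for almost every pair of interior endpoints, the Hessian exists, is symmetric and obeys the assumed bounds almost everywhere on the segment. Average it to get the matrix. On such a segment, both logarithms change at rate at most 1. For general endpoints, pass to a limit, using continuity of $\nabla f$ and boundedness of the matrices. ∎

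Let $\ell_k=3(1+g_k)$. Since $e^{1/\sqrt2}<3$, Lemma A.1 applies on $X_k\times Y_k$ with $(\ell,M)=(\ell_k,M_k)$.

Call iteration $k$ *regular* if $g_k\le216T$ and some point $\hat z_k=(\hat x_k,\hat y_k)$ with $\hat y_k=y^*(\hat x_k)$ satisfies $\|z_k-\hat z_k\|\le\zeta$. If also $g_k>\epsilon/2$, the definitions give
$$\ell_k\le0.18P_k,\qquad(\ell_k+P_k)\zeta\le\epsilon/100.\tag{3}$$
In that case $h_k$ is strongly convex in $x$ and strongly concave in $y$ on $X_k\times Y_k$. Let $\hat z_{k+1}$ be its unique saddle point there.

**Lemma A.2.** *If iteration $k$ is regular and $g_k>\epsilon/2$, then $\hat y_{k+1}=y^*(\hat x_{k+1})$ and*
$$(1+g_k)\|\hat x_{k+1}-\hat x_k\|\le3\epsilon/50,\tag{4}$$
$$\|\nabla_yf(\hat z_{k+1})-\nabla_yf(\hat z_k)\|\le\epsilon\sqrt{M_k}/4,\tag{5}$$
$$\|\nabla\Phi(\hat x_{k+1})\|\le g_k+\epsilon/5,\tag{6}$$
$$\Phi(\hat x_k)-\Phi(\hat x_{k+1})\ge\frac{\|\nabla\Phi(\hat x_{k+1})\|^2-(\epsilon/100)^2}{2P_k}.\tag{7}$$

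*Proof.* Drop the index from $g_k,P_k,\ell_k,M_k$. Put $(u,v)=\hat z_{k+1}-\hat z_k$, and take $H,E,S$ from Lemma A.1. Both endpoints lie in $X_k\times Y_k$.

Dual optimality gives $\langle\nabla_yf(\hat z_{k+1}),v\rangle\ge0\ge\langle\nabla_yf(\hat z_k),v\rangle$. Hence $u^\top Ev\ge v^\top Sv$.

Let $q=\nabla_xh_k(\hat z_k)$. By (3), $\|q\|\le g+\epsilon/100\le1.02g$. Primal optimality gives $\langle q+Hu+Ev+Pu,u\rangle\le0$. Therefore
$$(P-\ell)\|u\|^2+v^\top Sv\le\|q\|\|u\|.\tag{8}$$
It follows that $\|u\|\le1.25g/P$, and so
$$\|u\|\le\frac{2g}P=\frac{\epsilon^2}{50g}\le\frac\epsilon{25},\qquad v^\top Sv\le\frac{\epsilon^2}{50},\qquad\|v\|\le\frac17.$$
This proves (4). It also shows that both ball constraints are inactive at $\hat z_{k+1}$. By concavity, $\hat y_{k+1}=y^*(\hat x_{k+1})$, and consequently
$$\nabla\Phi(\hat x_{k+1})=-P(\hat x_{k+1}-x_k).\tag{9}$$

For (5), we use $\|E\|\le\sqrt{\ell M}$ and $0\preceq S\preceq MI$:
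$$\|E^\top u-Sv\|\le\sqrt M\big(\sqrt\ell\,\|u\|+\sqrt{v^\top Sv}\big)\le\sqrt M\,(0.085+0.142)\epsilon.$$
By (8) and (4), $P\|u\|\le\|q\|+\ell\|u\|\le g+0.19\epsilon$. With (9) and (3), this gives (6). Finally,
$$\Phi(\hat x_{k+1})+\tfrac P2\|\hat x_{k+1}-x_k\|^2=h_k(\hat z_{k+1})\le h_k(\hat x_k,\hat y_{k+1})\le\Phi(\hat x_k)+\tfrac P2\zeta^2.$$
With (9) and (3), this gives (7). ∎

We use the following result of Devolder et al. (2014). Let $\Psi$ be concave with an $M$-Lipschitz gradient on a compact convex set $Y$ of diameter $D_Y$, and let $\hat y$ maximize it. Gradients with error at most $\tau$ form a $(2\tau D_Y,M)$-oracle in their terminology. With such gradients, $N$ steps of the fast gradient method from $y\in Y$ query only points of $Y$ and return $y^+\in Y$ with
$$\Psi(\hat y)-\Psi(y^+)\le C\big(M\|y-\hat y\|^2/N^2+N\tau D_Y\big).\tag{10}$$

**Lemma A.3.** *Under the hypotheses of Lemma A.2, Algorithm 2 returns $z_{k+1}\in X_k\times Y_k$ within distance $\zeta$ of $\hat z_{k+1}$, using $O(\sqrt{Q_k}\log^2(Q_k/\zeta))$ queries. The initialization takes $O(\sqrt{\kappa\Gamma}\log(\Gamma/\zeta))$ queries. Both partial gradients have norm at most $\Gamma-1$ at $z_0$ and at $\hat z_0=(x_0,y^*(x_0))$.*

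*Proof.* Write $(\hat x,\hat y)=\hat z_{k+1}$. Let $\Psi(y)=\min_{X_k}h_k(\cdot,y)$, with minimizer $x(y)$. The map $x(\cdot)$ has Lipschitz constant at most $\ell_k/(P_k-\ell_k)\le1$. So $\Psi$ is concave, and $\nabla\Psi(y)=\nabla_yf(x(y),y)$ is $2M_k$-Lipschitz. Also,
$$\Psi(\hat y)-\Psi(y)\ge f(\hat x,\hat y)-f(\hat x,y)\ge\langle\nabla_yf(\hat x,\hat y),\hat y-y\rangle+\tfrac\mu2\|y-\hat y\|^2.$$
By Lemma A.2, $\nabla_yf(\hat x,\hat y)$ is normal to $\mathcal Y$ at $\hat y$. Let $\lambda$ be its norm. The inner product is nonnegative, and it is at least $\frac\lambda{2B}\|y-\hat y\|^2$ on a $B$-curved set. In the latter case, Lemma A.1 gives
$$M_k\le9(1+\lambda)\le9(\kappa+B)(\mu+\lambda/B).$$
For either choice of $Q_k$, we conclude that $\Psi(\hat y)-\Psi(y)\ge\frac{M_k}{2Q_k}\|y-\hat y\|^2$.

The condition number of $h_k(\cdot,y)$ is at most 2. Hence $O(\log(1/\xi))$ projected gradient steps find $x(y)$ within distance $\xi$, and so $\nabla\Psi(y)$ within $M_k\xi$. By (10), for large $C_1$, one round of Algorithm 2 gives
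$$\|y^+-\hat y\|^2\le\tfrac12\|y-\hat y\|^2+CQ_k^{3/2}\xi.$$
For large $C_2$, we have $\xi\le\zeta/4$ and the last term is at most $\zeta^2/64$. After all rounds, $\|y-\hat y\|\le\zeta/4$ and $\|\tilde x(y)-\hat x\|\le\zeta/2$.

For the initialization, let $D_0=\log\big(\Gamma/(1+\|\nabla f(x_0,\tilde y_0)\|)\big)$ and $Y=\mathcal Y\cap\mathcal B(\tilde y_0,D_0)$. This set contains $y^*(x_0)$. By Lemma A.1, both partial gradients have norm at most $\Gamma-1$ on $\{x_0\}\times Y$, so $f(x_0,\cdot)$ is $\Gamma$-smooth there. Run the fast gradient method on $Y$ with exact gradients, restarting every $O(\sqrt{\kappa\Gamma})$ steps. By (10), each round halves the squared distance to $y^*(x_0)$. ∎

**Lemma A.4.** *Algorithm 1 stops at an index $k\le213T$, all its iterations are regular, and its output satisfies $\|\nabla\Phi(x_k)\|\le\epsilon$.*

*Proof.* We have $g_0\le R\le T$. After a regular iteration, (3) and Lemma A.3 give
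$$\big|g_{k+1}-\|\nabla\Phi(\hat x_{k+1})\|\big|\le\epsilon/100.$$
So $g_{k+1}\le g_k+1$ by (6). By induction, every iteration $k\le215T$ that is reached is regular.

Suppose $K\le215T$ and $g_0,\dots,g_K>\epsilon/2$. For $k<K$, we have $\|\nabla\Phi(\hat x_{k+1})\|\ge0.98g_{k+1}$ and $\epsilon/100\le0.02g_{k+1}$. Then (7) gives
$$\Phi(\hat x_k)-\Phi(\hat x_{k+1})\ge\frac{\epsilon^2}{210}\Big(\frac{g_{k+1}}{g_k}\Big)^2\ge\frac{\epsilon^2}{210}\Big(1+2\log\frac{g_{k+1}}{g_k}\Big).$$
Summing and using $g_0/g_K\le2T$, we get $K\le210T+2\log(2T)\le212T$. So the algorithm stops by index $213T$.

At the final index, $\ell_k\le4.5$. Strong concavity and the optimality conditions of the two maximizers give
$$\mu\|y^*(x_k)-\hat y_k\|\le\|\nabla_yf(x_k,\hat y_k)-\nabla_yf(\hat x_k,\hat y_k)\|\le\ell_k\zeta.$$
Thus $\|y^*(x_k)-y_k\|\le6\zeta/\mu\le\epsilon/10$, and $\|\nabla\Phi(x_k)\|\le g_k+\ell_k\epsilon/10\le\epsilon$. ∎

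**Lemma A.5.** *Let $\lambda_k=1+\|\nabla_yf(\hat z_k)\|$. At every iteration, $\lambda_k\le(108R)^{2/(2-\rho)}$. If $\operatorname{diam}\mathcal Y\le D$, then also $\lambda_k\le27e^{2D}R$.*

*Proof.* Lemma A.1 gives $M_k\le4\lambda_k^\rho$. By (5), $\lambda_{k+1}\le\lambda_k+\frac\epsilon2\lambda_k^{\rho/2}$. Concavity of $\lambda\mapsto\lambda^{1-\rho/2}$ then yields
$$\lambda_{k+1}^{1-\rho/2}\le\lambda_k^{1-\rho/2}+\epsilon/2.$$
Since $\lambda_0\le R$ and $k\epsilon\le213R$, the first bound follows.

For the second, the segment from $(\hat x_k,\hat y_0)$ to $(\hat x_{k+1},\hat y_0)$ lies within distance $D+\frac12$ of $z_k$. On it, Lemma A.1 applies with $\ell=2e^D(1+g_k)$. By (4),
$$\|\nabla_yf(\hat x_{k+1},\hat y_0)-\nabla_yf(\hat x_k,\hat y_0)\|\le0.12\,e^D\epsilon.$$
Summing gives $1+\|\nabla_yf(\hat x_k,\hat y_0)\|\le27e^DR$. Moving from $\hat y_0$ to $\hat y_k$ multiplies this by at most $e^D$. ∎

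**Proof of Theorem 4.5.** There are $O(T)$ iterations, each costing $O(\sqrt{Q_k}\log^2(Q_k/\zeta))$ queries. Since $1/\epsilon=T/R\le T$, we have $\log(1/\zeta)=O(\log(2T))$. In case (a), $Q_k=9(\kappa+B)$. In cases (b) and (c), use $Q_k\le4\kappa\lambda_k^\rho$ and Lemma A.5. The initialization is within these bounds because $\Gamma\le T$. ∎

## B. Lower Bounds for Strongly-Concave Problems

We use the zero-chain and random rotation method of Woodworth & Srebro (2016) and Carmon et al. (2020), with dual paths between primal coordinates as in Li et al. (2021). The clipped potential $\psi$ below appears in W. Wu et al. (2026), and a transition detector like $A_i$ appears in Q. Wu et al. (2026). Two further ingredients are needed here. We weight each dual path so that its curvature can grow while the mixed Hessian stays bounded. We then couple the chain to an active constraint that makes this curvature admissible.

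### B.1. A Chain with Bounded Mixed Curvature

Fix smooth scalar functions with the following properties.

- $a$ is nondecreasing, with $a=0$ on $(-\infty,\frac12]$ and $a=1$ on $[1,\infty)$.
- $b$ is odd and nondecreasing, with $b(s)=s$ on $[-\frac12,\frac12]$ and $b=1$ on $[2,\infty)$.
- $\nu$ is nonincreasing, zero on $[-\frac14,\frac14]$ and constant on $[2,\infty)$, with $\nu'=-1$ on $(-\infty,-\frac12]\cup[\frac12,1]$.

For integers $m,n\ge1$, put $\eta=1/(2n)$ and
$$\phi(s)=\tfrac12(|s|-\eta)_+^2,\qquad\psi(s)=\int_0^{|s|}\min\{(\tau-\eta)_+,200\}\,d\tau.$$
The variables are $u\in\mathbb R^m$ and $v=(v_{i,j})$, with $1\le i\le m$ and $0\le j\le n$. Set $u_0=2$ and $A_i=a(u_{i-1})(1-a(u_i))$. Let $p_{i,j}=v_{i,j}$ for $j\in\{0,n\}$, and $p_{i,j}=\sqrt n\,v_{i,j}$ otherwise. Define
$$F_0(u)=\sum_{i=1}^m\nu(u_i)-\sum_{i=2}^ma(u_i)(1+b(u_{i-1})),$$
$$F_1(u,v)=\sum_{i=1}^m\big[\psi(v_{i,0}+200A_i)+\psi(A_ib(u_i)-v_{i,n})\big],$$
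$$W(v)=n\sum_{i=1}^m\sum_{j=1}^n\phi(p_{i,j}-p_{i,j-1}).$$
Choose a universal $K_0$ with $|\partial_{u_i}F_1|\le K_0-1$ everywhere, and let $F=K_0F_0-F_1$. For $\bar r\ge300$, let
$$G(u)=\max_{\|v\|\le\bar r}\big\{F(u,v)-W(v)-\tfrac12\|v\|^2\big\}.$$
List the $N=m(n+2)$ coordinates as $\xi=(v_{1,0},\dots,v_{1,n},u_1,v_{2,0},\dots,u_m)$, and put $\theta=\eta/(2\sqrt n)\le\frac14$.

**Lemma B.1.**

*(i) $F$ is concave in $v$ and has a $C$-Lipschitz gradient. Also $\|\nabla_uF\|\le C\sqrt m$, $\|\nabla F(0,0)\|\le C$, $F(0,v)\le0$ and $F(u,0)\ge-Cm$.*

*(ii) $W$ is convex and nonnegative, vanishes near $0$, and has a $4n^2$-Lipschitz gradient. Almost everywhere, $\nabla W\nabla W^\top\preceq2W\nabla^2W$.*

*(iii) Let $k\ge1$. On the open set where $|\xi_l|<\theta$ for all $l\ge k$, the values of $F$ and $W$ do not change when $\xi_{k+1},\dots,\xi_N$ are set to zero.*

*Proof.* (i) Each summand involves at most three coordinates and has bounded first and second derivatives. Each coordinate occurs in boundedly many summands. At the origin, only $\psi(v_{1,0}+200A_1)$ has a nonzero gradient. The remaining claims hold because $\psi$ is convex and nonnegative, $\nu$ is bounded below, and $a,b$ are bounded.

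(ii) The map from $v$ to the differences $p_{i,j}-p_{i,j-1}$ has norm at most $2\sqrt n$. The matrix inequality follows from $\phi'^2=2\phi\phi''$ and the Cauchy–Schwarz inequality.

(iii) A summand of $W$ involving an index above $k$ has an argument of size at most $\eta$, so it vanishes. Suppose $u_i$ has index above $k$. Then $\nu(u_i)=a(u_i)=0$. Also $|A_ib(u_i)-v_{i,n}|\le2\theta\le\eta$, so the second $\psi$-term of block $i$ vanishes. The first equals $\psi(v_{i,0}+200a(u_{i-1}))$, which does not involve $u_i$. If $v_{i,0}$ also has index above $k$, then $i\ge2$ and $|u_{i-1}|<\theta$, so this term vanishes too. ∎

**Lemma B.2.** *If $|u_m|<\frac12$, there is $j\ge1$ with $u_j\le1$ and $\partial_jG(u)\le-1$.*

*Proof.* Call $u_i$ *low* if $|u_i|<\frac12$ and *high* if $u_i>1$. Every term of every partial derivative of $F_0$ is nonpositive. If some $u_j$ is neither low nor high, or if $u_j$ is low and $u_{j+1}$ is high, then $\partial_jF_0\le-1$. Danskin's theorem and the choice of $K_0$ then give $\partial_jG\le-1$.

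Otherwise, for some $j\ge1$, the coordinates $u_0,\dots,u_{j-1}$ are high and $u_j,\dots,u_m$ are low. Near $u$, we have $A_j=1$ and $A_i=0$ for $i\ne j$. The unconstrained maximizer in $v$ is therefore zero outside block $j$. The objective is 1-strongly concave, and its gradient at $v=0$ has norm less than $300$. So this maximizer is feasible.

Write $p_l=p_{j,l}$ at the maximizer, and put $q_l=-p_l$. Define
$$t_0=\psi'(p_0+200),\qquad t_l=n\phi'(p_l-p_{l-1})\quad(1\le l\le n),\qquad t_{n+1}=\psi'(u_j-p_n).$$
Since $\partial_jG\le-t_{n+1}$, it suffices to prove $t_{n+1}\ge1$. Let $\omega_0=\omega_n=1$, and $\omega_l=1/n$ otherwise. Stationarity and the form of $\phi'$ give
$$t_l=t_{l+1}+\omega_lq_l\quad(0\le l\le n),\qquad q_{l-1}\le q_l+\eta+(t_l)_+/n\quad(1\le l\le n).$$

Suppose $t_{n+1}<1$. Then $u_j+q_n<1+\eta$, so $q_n<2$ and $t_n<3$. Put $c_l=\max\{t_l,q_l,1\}$, so that $c_n\le3$. The relations above give $c_{l-1}\le(1+3/n)c_l$ for $2\le l\le n$, and $q_0\le(1+3/n)c_1$. Hence $t_1,q_0\le3e^3<61$, and $t_0=t_1+q_0<122$. But $t_0=\psi'(200-q_0)>138$, a contradiction. ∎

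### B.2. The Three Instances

We first construct instances that meet the assumptions up to universal factors. Assume
$$\mu\le1,\qquad r\le1,\qquad R\ge1,\qquad r\sqrt\mu\ge1200\epsilon.\tag{11}$$
In cases (a), (b) and (c), let the target dual curvature be
$$\Lambda=1,\qquad\Lambda=R^\rho,\qquad\Lambda=R^{2\rho/(2-\rho)},$$
respectively. Set $m=\lfloor T\rfloor$, $n=\lfloor\sqrt{\Lambda/\mu}\rfloor$, $\gamma=4\epsilon$ and $\bar r=r\sqrt\mu/\gamma\ge300$.

Let $r_x=K_1\sqrt m$ for a large universal $K_1$, and define
$$\pi(x)=2r_x\,b\Big(\frac{\|x\|}{2r_x}\Big)\frac{x}{\|x\|},\qquad\pi(0)=0.$$
This map is the identity on $\mathcal B_{r_x}$, is bounded by $2r_x$, and is $C$-Lipschitz. Its Jacobian is $C/r_x$-Lipschitz.

Let $U\in\mathbb R^{d\times m}$ and $V\in\mathbb R^{d\times m(n+1)}$ have orthonormal columns. For $x\in\mathbb R^d$ and $y\in\mathcal B_r$, define
$$f_1(x,y)=\gamma^2F\Big(U^\top\pi(x/\gamma),\frac{\sqrt\mu}{\gamma}V^\top y\Big)+\frac{\|x\|^2}4-\frac\mu2\|y\|^2,\qquad W_1(y)=\gamma^2W\Big(\frac{\sqrt\mu}\gamma V^\top y\Big).$$
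By Lemma B.1, $f_1$ is $\mu$-strongly concave in $y$ and has a $C$-Lipschitz gradient. Moreover,
$$\|\nabla^2W_1\|\le4\Lambda,\qquad\|\nabla W_1\|\le4\Lambda,\qquad0\le W_1\le2\Lambda.\tag{12}$$

Put $\chi(s)=a(s/R)$ and $\lambda(t)=(1+t^2)^{1/(2-\rho)}$. Let $\sigma(s)=2\epsilon s$ for $s\le R$, and $\sigma(s)=4\epsilon R\,b(s/(2R))$ for $s\ge R$. Then $\sigma$ is smooth, $\sigma\le4\Delta$ and $|\sigma''|\le C$. For a large universal $K_2$, the instances are
$$f^{(a)}=f_1-W_1,$$
$$f^{(b)}=f_1-\chi(s)^2W_1-\sigma(s)-w\big(\sqrt{1+s^2}-1\big)-w^2,$$
$$f^{(c)}=f_1-\chi(t)^2W_1-\sigma(s)-K_2(t-s)^2-w(\lambda(t)-1)-\lambda(t)^\rho w^2.$$
Here $s\in\mathbb R$ is an additional primal variable, while $t\in\mathbb R$ and $w\in[0,r]$ are additional dual variables. Write $\nabla_{\rm p}$ and $\nabla_{\rm d}$ for the full primal and dual gradients.

**Lemma B.3.** *There is a universal $C_0\ge1$ such that each instance $f$ has the following properties.*

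*(i) It is $\mu$-strongly concave in the dual variables.*

*(ii) Almost everywhere, $\|J\nabla_{\rm p}f\|\le C_0$ and $\|J\nabla_{\rm d}f\|\le C_0(1+\|\nabla_{\rm d}f\|)^\rho$.*

*(iii) $\Phi(0)-\inf\Phi\le C_0\Delta$ and $\|\nabla f(0)\|\le C_0\epsilon$. The dual maximizer at the primal origin has norm at most $r$.*

*(iv) If $|\langle U_m,\pi(x/\gamma)\rangle|<\frac12$, where $U_m$ is the last column of $U$, then $\|\nabla\Phi\|\ge2\epsilon$, whatever the value of $s$.*

*Proof.* (i) Only case (c) needs an argument. Let $g(t,w)=w(\lambda-1)+\lambda^\rho w^2$. Differentiation gives
$$|\lambda'|,\ |(\lambda^\rho)'|\le2\lambda^{\rho/2},\qquad|\lambda''|,\ |(\lambda^\rho)''|\le C.$$
Since $0\le w\le1$, we obtain
$$|g_{tt}|\le C,\qquad|g_{tw}|\le C\lambda^{\rho/2},\qquad g_{ww}=2\lambda^\rho.\tag{13}$$
By Young's inequality, $\nabla^2g\succeq\operatorname{diag}(-C,1)$.

Next, let primes denote derivatives in a direction $(\dot t,\dot y)$. Lemma B.1(ii) gives $|4\chi\chi'W_1'|\le\chi^2W_1''+8\chi'^2W_1$. Therefore
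$$(\chi^2W_1)''\ge-(6\chi'^2+2|\chi''|)W_1\ge-C\Lambda R^{-2}\dot t^2\ge-C\dot t^2,$$
because $\Lambda\le R^2$. For large $K_2$, the term $-K_2(t-s)^2$ absorbs both losses in the $t$ direction and leaves 1-strong concavity in $(t,w)$. The function $f_1$ supplies $\mu$-strong concavity in $y$.

(ii) Case (a) follows from (12). In cases (b) and (c), the Hessian of $\chi^2W_1$ has norm at most $C\Lambda$. It vanishes unless the argument of $\chi$ is at least $R/2$.

In case (b), the row of this Hessian belonging to $s$ has norm at most $C\Lambda/R\le C$, and all other terms of $f$ have bounded Hessians. Also $1+|\partial_wf|\ge\sqrt{1+s^2}$. So $\Lambda\le2(1+\|\nabla_{\rm d}f\|)^\rho$ whenever $s\ge R/2$.

In case (c), $\nabla_{\rm p}f=(2K_2(t-s)-\sigma'(s),\nabla_xf_1)$ is $C$-Lipschitz. Also $1+|\partial_wf|\ge\lambda(t)$. By (13), $\|\nabla^2g\|\le C\lambda(t)^\rho$. Finally, $\Lambda\le4\lambda(t)^\rho$ whenever $t\ge R/2$.

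(iii) Lemma B.1(i) gives $\Phi(0)\le0$ and the gradient bound. Choosing $y=0$, $w=0$ and $t=s$ shows that $\Phi\ge-C\gamma^2m-4\Delta\ge-C\Delta$. At the primal origin in cases (b) and (c), take the additional dual variables to be zero, and let $y$ maximize $f_1(0,\cdot)$ on $\mathcal B_r$. This point satisfies the optimality conditions, so it is the maximizer.

(iv) The primal function in case (a) is
$$\Phi_1(x)=\gamma^2G(U^\top\pi(x/\gamma))+\|x\|^2/4.$$
If $\|x\|\le\gamma r_x$, apply Lemma B.2 to $u=U^\top x/\gamma$. It gives an index $j$ with
$$\langle\nabla\Phi_1(x),U_j\rangle=\gamma\big(\partial_jG(u)+u_j/2\big)\le-\gamma/2.$$
If $\|x\|>\gamma r_x$, then $\|\nabla\Phi_1(x)\|\ge\gamma(r_x/2-C\sqrt m)\ge\gamma/2$ for large $K_1$. In both cases $\|\nabla\Phi_1(x)\|\ge2\epsilon$.

In cases (b) and (c), $f$ is nonincreasing in $w$, so the maximizer has $w=0$. In case (c), optimality in $t$ gives $2K_2(t-s)=-(\chi^2)'(t)W_1$. Thus, in both cases, Danskin's theorem gives
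$$\partial_s\Phi=-\sigma'(s)-(\chi^2)'W_1\le-\sigma'(s).$$
For $s\le R$, the right side is $-2\epsilon$.

For $s>R$, take $w=0$, $t=s$ and the maximizing $y$ of case (a). This point satisfies the optimality conditions. Hence $\Phi(s,x)=\Phi_1(x)-\sigma(s)$, and the bound for $\Phi_1$ applies. ∎

### B.3. Randomized Algorithms

**Lemma B.4.** *Draw $U$ and $V$ independently and uniformly. For sufficiently large $d$, the output of any algorithm making at most $N-1$ queries satisfies $|\langle U_m,\pi(x/\gamma)\rangle|<\theta$ with probability at least $9/10$.*

*Proof.* Associate with a query the vector $q=(\pi(x/\gamma),\sqrt\mu\,y/\gamma)\in\mathbb R^{2d}$. Its norm is at most $2r_x+\bar r$. Let $e_1,\dots,e_N$ be the columns of $U$ and $V$, padded with zeros and listed in chain order, so that $\xi_l=\langle e_l,q\rangle$. The instance depends on these vectors only through $F$ and $W$.

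Pad the algorithm to exactly $N-1$ queries and regard its output as query $N$. Consider an auxiliary run in which query $k$ is answered using the function obtained by replacing $e_{k+1},\dots,e_N$ with zero. In this run, $q_k$ depends only on the random seed and $e_1,\dots,e_{k-1}$.

Conditionally on these, each $e_l$ with $l\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. By Markov's inequality and a union bound,
$$\Pr\big(|\langle e_l,q_k\rangle|\ge\theta\text{ for some }l\ge k\big)\le\frac{N^2(2r_x+\bar r)^2}{\theta^2(d-N)}.$$
This is at most $1/10$ for large $d$. Outside this event, Lemma B.1(iii) shows that the true and auxiliary functions agree near each query. By induction the two runs coincide. Taking $k=l=N$ proves the claim. ∎

### B.4. Proof of Theorem 4.6

Enlarge $C_0$ so that it also bounds the Lipschitz constant of $\pi$. Given the parameters $(\mu,\Delta,r)$ of the theorem, carry out the construction with
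$$\big(3C_0\mu,\ \Delta/(3C_0^2),\ r/(3C_0)\big).$$
For small $c$, these satisfy (11), and $C_0\epsilon\le1$. Then replace $f(z)$ by $3C_0f(z/(3C_0))$. This preserves gradients at corresponding points and divides Hessians by $3C_0$.

The resulting instance has the required domain, is $\mu$-strongly concave, and has gap at most $\Delta$. It satisfies
$$\|J\nabla_{\rm p}f\|\le\tfrac13,\qquad\|J\nabla_{\rm d}f\|\le\tfrac13(1+\|\nabla_{\rm d}f\|)^\rho.\tag{14}$$
Assumption 4.4 holds because $2e^{1/4}<3$.

The ball form of the smoothness definition in Section 2.3 also holds. Within distance $G_2/\alpha_y$ of $z$, the dual gradient has norm at most $\|\nabla_{\rm d}f(z)\|+G_2$. Over a further distance $G_1/\alpha_x\le1$, the quantity $1+\|\nabla_{\rm d}f\|$ grows by a factor of at most $e$. The factor $\frac13$ in (14) absorbs this growth.

On the event of Lemma B.4, every point within distance $\epsilon$ of the output satisfies, in the original coordinates,
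$$|\langle U_m,\pi(x/\gamma)\rangle|<\tfrac14+\tfrac1{12}<\tfrac12.$$
By Lemma B.3(iv), the output is not $\epsilon$-nearly stationary. Averaging over $(U,V)$ gives one instance on which the algorithm fails with probability at least $9/10$. Finally, $N-1\ge mn$, and the choices of $m$, $n$ and $\Lambda$ give $mn\ge N_*$ for small $c$. ∎

## C. Analysis of Nonconvex Concave Problems

**Lower bound in Theorem 4.8.** Apply Theorem 4.6(b) with $r=\min\{D,1\}/4$ and $\mu=\epsilon^2/(cr)^2$. Its hypotheses hold for small $\epsilon$. The domain has diameter $\sqrt5\,r\le D$, and $\sqrt\kappa=cr/\epsilon$. For balls, apply Theorem 4.6(a).

**Upper bound in Theorem 4.8.** Put $\epsilon_1=\epsilon/8$ and $\mu=\epsilon_1^2/D^2$, and let
$$f_\mu(x,y)=f(x,y)-\tfrac\mu2\|y-\tilde y_0\|^2.$$
Take $\epsilon\le1$ small enough that $\mu\le1$, $\mu D\le1$ and $\epsilon_1^2\le\Delta$. Then
$$\|J\nabla_yf_\mu\|\le(2+\|\nabla_yf_\mu\|)^\rho+1\le3(1+\|\nabla_yf_\mu\|)^\rho.$$
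So $f_\mu$ satisfies Assumptions 4.1–4.4 with $L_0=L_1=3$, gap $2\Delta$ and initial constant $e^{3D}\Gamma$.

Apply Theorem 4.5(b), or (a) for a ball, with accuracy $\epsilon_1/(1+2D)$. This accuracy is at most $\sqrt{3\mu}/3$, and the other hypothesis of that theorem holds for small $\epsilon$. The number of queries is as claimed.

Let $x$ be the output and let $\bar y$ maximize $f_\mu(x,\cdot)$. Then $\|\nabla_xf(x,\bar y)\|\le\epsilon_1$ and $f(x,\bar y)\ge\Phi(x)-\epsilon_1^2/2$. The smoothness estimates of Lemma A.1 do not use strong concavity, and they show that $f(\cdot,\bar y)$ is 4-smooth on $\mathcal B(x,\frac12)$. For $x'$ in this ball and $\delta=\|x'-x\|$, it follows that
$$\Phi(x')\ge f(x',\bar y)\ge\Phi(x)-\tfrac12\epsilon_1^2-\epsilon_1\delta-2\delta^2.$$
Let $x'$ minimize $\Phi+4\|\cdot-x\|^2$ on the ball. Then $\Phi(x')+4\delta^2\le\Phi(x)$, so $2\delta^2\le\epsilon_1\delta+\epsilon_1^2/2$ and $\delta\le\epsilon_1$. Thus $x'$ is an interior minimizer, and $8(x-x')\in\partial\Phi(x')$ has norm at most $\epsilon$. Hence $x$ is $\epsilon$-nearly stationary. ∎
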